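# Optimal Mode Schedules for Large Random Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies optimal schedules of switched linear systems with a fixed horizon, a free final state, and a uniformly positive-definite quadratic cost. Sliding among modes is allowed. The modes are independent Gaussian perturbations, of fixed intensity, of an arbitrary common matrix of bounded norm, and the state dimension $n$ tends to infinity. The following statements hold with probability tending to one. With two modes, every optimal schedule has at most one transition. With three or more modes, every optimal schedule has infinitely many. With exactly three modes, every optimal schedule is close, at most times and in a local $L^1$ sense, to a round robin. Its cyclic order and its dwell time, which is of order $n^{-1/2}$, are given by a single-input linear-quadratic problem.

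**Keywords.** Switched systems, mode scheduling, sliding modes, chattering, random matrices.

## I. Introduction

A switched linear system evolves according to

$$\dot x(t)\in\{A_1x(t),\dots,A_mx(t)\},\qquad x(0)=x_0\in\mathbb R^n,\tag{1}$$

and a basic scheduling problem is to choose the modes so as to minimize

$$J=\frac12\int_0^T x^TQx\,dt.\tag{2}$$

Transition-time optimization fixes a finite modal sequence and adjusts the times at which the mode changes [11], [20]. Egerstedt, Wardi and Axelsson [11] gave a costate formula for the gradient, and proposed to build the sequence itself by inserting modes (see also [2], [7]). For their example of (1)-(2) they anticipated frequent switching, and left open whether an optimum exists. Existence is restored by admitting sliding modes, that is, convex combinations of the given ones [3]. A finite modal sequence can then describe the optimum only if the optimum has finitely many transitions. We ask whether this is so for a typical system, and what the optimal sequence is.

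Optimal controls with infinitely many switches go back to Fuller [13]. Refs. [16], [21], [22] show that such behavior of extremals survives perturbation near special points of the state-costate space. They do not say how likely the optimal trajectory from a prescribed initial state is to meet such a point, and Ref. [1] stresses the gap between extremality and optimality. Refs. [4], [5] bound the order of accumulation of switching times for generic systems. Ref. [8] shows that singular trajectories of generic nonlinear multi-input systems violate Goh's necessary condition [14], but it neither treats the class of linear modes nor describes what replaces these trajectories. More recently, Ref. [15] constructs chattering trajectories of differential inclusions, and Ref. [9] computes long-horizon switching densities in linear time-optimal control. None of these works gives the probability of chattering for a distribution of problems.

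We determine the limit of this probability for the Gaussian model of Assumption 2.1, as $n\to\infty$ with $m$ and $T$ fixed. It is zero for $m=2$ (Proposition 4.1) and one for every $m\ge3$ (Proposition 4.2). In the latter case the number of transitions before time $T-s$ is at least of order $\sqrt n\log(T/s)$. For $m=3$ we also identify the optimal modal sequence asymptotically (Proposition 5.1). These results concern the structure of the optimum. Its cost is within $O(1/n)$, in probability, of the cost of sharing time equally among the modes.

Several tools are borrowed. The passage to the primitive of the control is Goh's transformation [14]. Near-orthogonality of vectors generated by products of Gaussian matrices is used in [18] for random controlled differential equations. Monotonicity of a primal-dual pairing is familiar from turnpike theory [19], and the generation of brackets by fast oscillation is classical [17].

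Section II states the problem and the optimality conditions. Section III derives estimates for random modes, Section IV counts the transitions, and Section V finds the modal sequence for three modes. Section VI contains concluding remarks.

## II. Problem Formulation and Optimality Conditions

Fix $m\ge2$, $T>0$, $M\ge1$ and $\gamma>0$. Vector norms $|\cdot|$ are Euclidean, and matrix norms $\|\cdot\|$ are the induced ones.

**Assumption 2.1.** (i) The matrices $A_0$, $Q=Q^T$ and the vector $x_0$ are deterministic, with $\|A_0\|\le M$, $M^{-1}I\le Q\le MI$ and $|x_0|=1$.

(ii) The modes are $A_i=A_0+\gamma n^{-1/2}\Xi_i$, $i=1,\dots,m$, where all entries of the $n\times n$ matrices $\Xi_i$ are independent standard Gaussian variables.

The intensity $\gamma$ may be arbitrarily small, and $A_0$ may be stable or unstable.

A *schedule* is a measurable function $u=(u_1,\dots,u_m)$ on $[0,T]$ with $u_i\ge0$ and $\sum_iu_i=1$. Its state solves $\dot x=\sum_iu_iA_ix$. Optimal schedules exist by the usual weak compactness argument. Mode $i$ is *active* when $u_i>0$. A time $t\in(0,T)$ is a *transition time* if it has no neighborhood on which the set of active modes is almost everywhere constant. Thus a sliding arc contains no transition times, even if its positive weights vary.

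Put $d=m-1$, and let $\nu_1,\dots,\nu_m\in\mathbb R^d$ be unit vectors forming a regular simplex $U$. Then $\sum_i\nu_i=0$, $\sum_i\nu_i\nu_i^T=(m/d)I$, and $U$ contains the ball of radius $1/d$ about the origin. We identify $u$ with $v=\sum_iu_i\nu_i$, so that $\nu_i^Tv=(mu_i-1)/d$. Define

$$F_0=\frac1m\sum_iA_i,\qquad F_j=\frac dm\sum_i(\nu_i)_jA_i\quad(1\le j\le d),\qquad F(v)=\sum_{j=1}^dv_jF_j.$$

Then $A_i=F_0+F(\nu_i)$, and the state and costate satisfy

$$\dot x=(F_0+F(v))x,\qquad \dot p=-(F_0+F(v))^Tp-Qx,\qquad p(T)=0.\tag{3}$$

If $\hat v$ is another schedule, with state $\hat x$, differentiation of $p^T(\hat x-x)$ gives

$$J(\hat v)-J(v)=\int_0^Tp^TF(\hat v-v)\hat x\,dt+\frac12\int_0^T(\hat x-x)^TQ(\hat x-x)\,dt.\tag{4}$$

With $[X,Y]=XY-YX$, define for $1\le j,k\le d$

$$\phi_j=p^TF_jx,\qquad y_j=x^TQF_jx-p^T[F_j,F_0]x,\qquad B_{jk}=p^T[F_j,F_k]x.$$

By (3),

$$\dot\phi=-y+Bv,\qquad \dot y=a+Gv,\qquad \dot B=b_0+\sum_{l=1}^dv_lb_l,\tag{5}$$

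where

$$\begin{aligned}
G_{jk}&=x^T(F_k^TQF_j+QF_jF_k)x-p^T[[F_j,F_0],F_k]x,\\
a_j&=x^T(F_0^TQF_j+QF_jF_0+Q[F_j,F_0])x-p^T[[F_j,F_0],F_0]x,\\
(b_0)_{jk}&=p^T[[F_j,F_k],F_0]x-x^TQ[F_j,F_k]x,\\
(b_l)_{jk}&=p^T[[F_j,F_k],F_l]x\qquad(l\ge1).
\end{aligned}$$

All of these quantities are quadratic forms in $(x,p)$. The insertion gradient of [11] for mode $i$ equals $\phi^T(\nu_i-v)$. By the maximum principle it is nonnegative along an optimal schedule, so almost everywhere

$$\phi^Tv=\min_i\phi^T\nu_i\le-|\phi|/d.\tag{6}$$

The first lemma is a form of Goh's transformation. It applies both to $\zeta=x$ and to $\zeta=(x,p)$.

**Lemma 2.1.** Let $\zeta,\tilde\zeta$ solve $\dot\zeta=(H_0+H(v))\zeta$, where $H(v)=\sum_lv_lH_l$, with inputs $v,\tilde v$, on an interval $I$ whose endpoints are $t_0$ and $t$, in either order. Put

$$w(r)=\int_{t_0}^r(v-\tilde v),\qquad \theta=|\zeta(t_0)-\tilde\zeta(t_0)|+\int_I|w|.$$

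Let $f$ be a quadratic form whose derivative along the system is $f_0+\sum_lv_lf_l$. Then, at time $t$,

$$|\zeta-\tilde\zeta-H(w)\tilde\zeta|\le C\theta,\qquad \Big|f(\zeta)-f(\tilde\zeta)-\sum_lw_lf_l(\tilde\zeta)\Big|\le C\theta.\tag{7}$$

The constant depends only on $d$ and on bounds for $|I|$ and for the norms of the matrices, the form, the inputs and the solutions.

*Proof.* When either expression in (7) is differentiated, the terms containing $v-\tilde v$ cancel. What remains is $O(|\zeta-\tilde\zeta|+|w|)$. Gronwall's inequality gives the first bound, and integration then gives the second. ∎

The next lemma is Goh's condition (see [12] for pointwise versions). Its proof evaluates to second order a multiple insertion of the kind considered in [11].

**Lemma 2.2.** If all modes of an optimal schedule are active almost everywhere on an interval, then $\phi$, $y$ and $B$ vanish on that interval.

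*Proof.* By (6), the numbers $\phi^T\nu_i$ coincide there, so $\phi=0$. Given $\beta>0$, let $\Theta$ be the subset of the interval where $\min_iu_i\ge\beta$, and let $t_0$ be a density point of $\Theta$. Choose a smooth loop $\omega:[0,1]\to\mathbb R^d$, based at the origin, lying in the $(j,k)$-plane, and having speed at most $\beta$. Extend it by zero. Put $w(t)=0$ for $t\le t_0$, and

$$w(t)=\lambda\,\omega\big(|\Theta\cap[t_0,t]|/\lambda\big)\qquad(t\ge t_0).$$

For small $\lambda>0$, $\hat v=v+\dot w$ is a schedule, and $w$ is supported in an interval of length $O(\lambda)$. Lemma 2.1 gives $\hat x=x+F(w)x+O(\lambda^2)$. Since $\phi^T\dot w=0$, Eq. (4) yields

$$J(\hat v)-J(v)=\int p^TF(\dot w)F(w)x\,dt+O(\lambda^3)=-\lambda^2B_{jk}(t_0)\oint\omega_j\,d\omega_k+O(\lambda^3).$$

The loop may have either orientation, so $B(t_0)=0$. As $\beta$ varies, the points $t_0$ are dense in the interval. Hence $B=0$ there, and $y=0$ by (5). ∎

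## III. Random Modes and A Priori Estimates

Put $\varepsilon=n^{-1/2}$ and $\mu=d\gamma^2/m$. By orthogonality of their coefficients, the Gaussian matrices $F_0,\dots,F_d$ are independent. For $j\ge1$ the entries of $F_j$ are independent $N(0,\mu/n)$ variables.

A bar denotes a quantity evaluated along the equal-sharing schedule $v=0$. Thus

$$\bar x(t)=e^{tF_0}x_0,\qquad \bar p(t)^T=\int_t^T\bar x(r)^TQe^{(r-t)F_0}dr.\tag{8}$$

Define $\kappa(t)=\mu n^{-1}(\operatorname{tr}Q)\,\bar x(t)^T\bar x(t)$ and, if $m\ge3$, $\Gamma=[F_1,F_2]$.

A *word* $V$ is a possibly empty product of the symbols $F_0,\dots,F_d$. Its length is $|V|$, and its *degree* is the number of factors other than $F_0$. Write $(V,V')=(Vx_0)^TQV'x_0$, and put $\Lambda_0=M+3\gamma$ and $\Lambda=2m\Lambda_0$.

**Lemma 3.1.** Let Assumption 2.1 hold, and let $\eta>0$. There are $R$ and $n_0$, depending only on $m,T,M,\gamma,\eta$, such that for $n\ge n_0$ the following hold on an event $\Omega_n$ of probability at least $1-\eta$.

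(i) $\|F_j\|\le\Lambda_0$ for $j=0,\dots,d$.

(ii) $|(V,V')|\le R\varepsilon\Lambda^{|V|+|V'|}$ whenever either (a) $V$ has degree zero and $V'$ has positive degree, or (b) the sum of their degrees is odd.

(iii) For all $V,V'$ of degree zero and all $j,k\ge1$,

$$\big|(F_jV,F_kV')-\delta_{jk}\,\mu n^{-1}(\operatorname{tr}Q)(Vx_0)^TV'x_0\big|\le R\varepsilon\Lambda^{|V|+|V'|}.$$

(iv) If $m\ge3$, then $|\bar x(T)^TQ\Gamma\bar x(T)|\ge\varepsilon/R$.

*Proof.* A standard Gaussian matrix has norm greater than $3\sqrt n$ with probability at most $e^{-n/2}$ [10]. Hence (i) has probability tending to one. Condition on $F_0$, with $\|F_0\|\le\Lambda_0$.

We claim that each quantity $X$ estimated in (ii) or (iii) satisfies

$$\mathbb E\big[|X|\mathbf 1_{(i)}\big]\le C\varepsilon(\ell+1)\Lambda_0^\ell,\qquad \ell=|V|+|V'|.\tag{9}$$

There are $(\ell+1)m^\ell$ pairs of words of total length $\ell$. Given (9), the sum of all the variables $\Lambda^{-\ell}|X|\mathbf 1_{(i)}$ has expectation at most $C\varepsilon$. Markov's inequality then gives (ii) and (iii) outside a further event of probability $C/R$.

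In case (a), write $X=\beta\,e^TF_jF_{i_1}\cdots F_{i_k}x_0$, where $F_j$ is the leftmost factor of $V'$ other than $F_0$. The unit vector $e$ and the number $\beta$ depend only on $F_0$, and $|\beta|\le M\Lambda_0^{\ell-k}$. With $F_i'=(I-ee^T)F_i$,

$$F_{i_1}\cdots F_{i_k}x_0=F'_{i_1}\cdots F'_{i_k}x_0+\sum_{l=1}^k\big(e^TF_{i_l}\cdots F_{i_k}x_0\big)F'_{i_1}\cdots F'_{i_{l-1}}e.$$

On (i), the $l$-th scalar coefficient has modulus at most $\Lambda_0^{k-l+1}$, and the primed matrices have norm at most $\Lambda_0$. The Gaussian row $e^TF_j$ is independent of the primed matrices. So each of the $k+1$ terms contributes at most $|\beta|\Lambda_0^k\sqrt\mu\,\varepsilon$ to (9).

In case (b), $X$ is an odd function of $(F_1,\dots,F_d)$. On the symmetric convex set defined by (i), it is Lipschitz in the Frobenius norm with constant $M\ell\Lambda_0^\ell$. Composing it with the nearest-point projection onto this set gives an odd, globally Lipschitz function, which has mean zero. By the Gaussian Poincaré inequality [6], an $L$-Lipschitz function of independent $N(0,\mu/n)$ variables has variance at most $\mu L^2/n$. This gives (9).

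In (iii), diagonalize $Q$. Then $X$ is a sum of $n$ independent centered variables, each of variance at most $2M^2\mu^2\Lambda_0^{2\ell}/n^2$. Again (9) follows.

For (iv), put $\xi=\bar x(T)$, so that $|\xi|\ge e^{-\Lambda_0T}$. Given also $F_2$, the variable $\xi^TQ\Gamma\xi$ is centered Gaussian. Its standard deviation is $\sqrt\mu\,\varepsilon$ times the Frobenius norm of

$$Q\xi(F_2\xi)^T-F_2^TQ\xi\,\xi^T.$$

This norm is at least $|Q\xi|\,|\Pi F_2\xi|$, where $\Pi$ projects onto $\xi^\perp$. Moreover $|\Pi F_2\xi|/|\xi|\to\sqrt\mu$ in probability. Hence (iv) fails with probability at most $C/R+o(1)$. Taking $R$ large proves the lemma. ∎

From here on we fix $\eta$, work on $\Omega_n$, and take $n$ large. All remaining arguments are deterministic. Positive constants $c,C$ depend only on $m,T,M,\gamma,\eta$. The symbols $O(\cdot)$ and $o(\cdot)$ are uniform in time, in the data, and in the optimal schedule. Note that $c\le\kappa\le C$.

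Say that a vector has *size* $O(\beta)$ if it is written as $\sum_Vc_VVx_0$ with $\sum_V|c_V|\Lambda^{|V|}=O(\beta)$. Its norm is then $O(\beta)$. By the Peano-Baker series, the state of any schedule has size $O(1)$. Multiplication by $F_j$, or by $e^{tF_0}$ for bounded complex $t$, increases size by at most a bounded factor.

Suppose that $\xi$ has size $O(\beta)$ and contains only words of positive degree. Then (8) and Lemma 3.1(ii)(a) show that

$$\bar x^TQ\xi,\quad \dot{\bar x}^TQ\xi,\quad \bar p^T\xi,\quad \dot{\bar p}^T\xi\quad\text{are all }O(\varepsilon\beta).\tag{10}$$

Together with Lemma 3.1(iii), this gives

$$(F_j\bar x)^TQF_k\bar x=\kappa\delta_{jk}+O(\varepsilon),\qquad \bar y,\ \bar B,\ \bar a,\ \bar b_l,\ \bar G-\kappa I=O(\varepsilon).\tag{11}$$

The next lemma turns (5) and (6) into local bounds. We write

$$W=\phi^Ty,\qquad E=|\phi|+|y|^2,$$

and note that $|W|\le E^{3/2}$.

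**Lemma 3.2.** Given $c_1\in(0,1/2]$ and $C_1>0$, there are $K_1,\delta_1>0$, depending only on $c_1,C_1,T$, with the following property. Let $\delta\ge0$ be a nonincreasing affine function on $[0,T]$ with $0<\delta(0)\le\delta_1$. Let $\phi,y$ be Lipschitz functions with $\phi(T)=0$, $|y(0)|\le\delta(0)$, and

$$|\dot\phi+y|\le\delta,\qquad \phi^T\dot y\le-c_1|\phi|,\qquad |\dot y|\le C_1\quad\text{a.e.}\tag{12}$$

Then, whenever $0\le t\le t+h\le T$,

$$|W(t)|\le K_1\delta(t)^3,\qquad \int_t^{t+h}E\le K_1\big(\delta(t)^3+h\,\delta(t)^2\big).\tag{13}$$

*Proof.* By (12) and Young's inequality,

$$\dot W\le-c_1E+\tfrac12|\dot\phi+y|^2.\tag{14}$$

Put $K_0=c_1^{-3/2}$. Wherever $|W|\ge K_0\delta^3$, we have $\dot W\le-\delta^2/2$. If $W<-K_0\delta^3$ at some time, $W$ would be nonincreasing from then on, contrary to $W(T)=0$. Hence $W\ge-K_0\delta^3$.

Let $\delta_0=\delta(0)$ and $\tau=2\delta_0/c_1$, with $\delta_1$ small enough that $\tau\le T$. On $[0,\tau]$ both $y$ and $\dot\phi$ are $O(\delta_0)$, so $|\phi|\ge|\phi(0)|-O(\delta_0^2)$. Integrating (14),

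$$-K_0\delta_0^3\le W(\tau)\le\delta_0|\phi(0)|-2\delta_0|\phi(0)|+O(\delta_0^3).$$

Therefore $\phi(0)=O(\delta_0^2)$, and $W(0)\le K_2\delta_0^3$ for a constant $K_2\ge K_0$.

Require also $\delta_1\le T/(6K_2)$, so that $|\dot\delta|\le1/(6K_2)$. Then $W-K_2\delta^3$ is nonincreasing wherever it is positive, so it is never positive. This proves the first bound in (13). The second follows by integrating (14). ∎

For any schedule, define $q(t)=\int_0^tv$ and $\Delta=x-\bar x$.

**Proposition 3.1.** On $\Omega_n$, for large $n$, every optimal schedule satisfies $0\le J(0)-J(v)=O(\varepsilon^2)$ and

$$q,\ y,\ B,\ a,\ b_l,\ G-\kappa I=O(\varepsilon),\qquad \phi=O(\varepsilon^2).\tag{15}$$

Moreover, (12)-(14) hold with $\delta(t)=C\varepsilon(T-t)$.

*Proof.* Apply (4) about the schedule $0$, and integrate by parts using $q(0)=0$ and $\bar p(T)=0$:

$$J(v)-J(0)=-\int_0^T\Big(\dot{\bar p}^TF(q)x+\bar p^TF(q)(F_0+F(v))x\Big)dt+\frac12\int_0^T\Delta^TQ\Delta\,dt.$$

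By (10), the first term is $O(\varepsilon\|q\|_{L^1})$. Lemma 2.1 gives $\Delta=F(q)\bar x+O(\int_0^t|q|)$, and (11) gives $|F(q)\bar x|\ge c|q|$. By Gronwall's inequality, $\|q\|_{L^2}\le C\|\Delta\|_{L^2}$. Thus

$$J(v)-J(0)\ge c\|q\|_{L^2}^2-C\varepsilon\|q\|_{L^2}.$$

For optimal $v$ this proves the cost estimate and $\|q\|_{L^2}=O(\varepsilon)$. Since $|\dot q|\le1$, also $q=o(1)$.

The function $p-\bar p+F(q)^T\bar p$ vanishes at $T$, and its derivative is $O(|p-\bar p|+|\Delta|+|q|)$. Gronwall's inequality shows that it is $O(\varepsilon)$, so $p(0)-\bar p(0)=O(\varepsilon)$. Lemma 2.1 and (11) now give

$$|x-\bar x|+|p-\bar p|=O(|q|+\varepsilon),\qquad y=\kappa q+O(\varepsilon),\qquad B=O(\varepsilon).\tag{16}$$

In particular, $y(0)=O(\varepsilon)$ and $\dot y=\kappa v+o(1)$. By (5) and (6), Lemma 3.2 applies with the constant function $\delta=C\varepsilon$.

Taking $h=\varepsilon$ in (13), we find that every interval of length $\varepsilon$ contains a point where $E=O(\varepsilon^2)$. Since $\dot y$ is bounded, $y=O(\varepsilon)$. Then $\dot\phi=O(\varepsilon)$, whence $\phi=O(\varepsilon^2)$. The rest of (15) follows from (16) and (11).

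Finally, $B(T)=0$ and $\dot B=O(\varepsilon)$, so $\|B(t)\|\le C\varepsilon(T-t)$. Lemma 3.2 therefore applies again, with $\delta(t)=C\varepsilon(T-t)$. ∎

We will also need a finer expansion of the state. Differentiating $x-F(q)x$ and using variation of constants,

$$\Delta(t)=F(q)x+\int_0^te^{(t-r)F_0}\big([F_0,F(q)]-F(q)F(v)\big)x\,dr.$$

For any schedule with $q=O(\varepsilon)$, this shows that $\Delta$ has size $O(\varepsilon)$. Substituting $x=\bar x+\Delta$ on the right gives

$$\Delta=\Delta_1[q]-\int_0^te^{(t-r)F_0}F(q)F(v)\bar x\,dr+O(\varepsilon^2),\tag{17}$$

where

$$\Delta_1[q](t)=F(q(t))\bar x(t)+\int_0^te^{(t-r)F_0}[F_0,F(q(r))]\bar x(r)\,dr.$$

Here $\Delta_1[q]$ has size $O(\varepsilon)$ and consists of words of degree one. The remainder in (17) has size $O(\varepsilon^2)$ and consists of words of positive degree.

## IV. Counting the Transition Times

We first show that no mode can rest for long.

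**Lemma 4.1.** There is a constant $K$ such that, on $\Omega_n$ and for large $n$, every optimal schedule has the following property. For each mode $i$ and each $t\in[0,T)$, the inequality $u_i>1/(2m)$ holds on a subset of positive measure of

$$I_t=\big(t,\ t+K\varepsilon(T-t)\big).$$

*Proof.* Otherwise $\nu_i^Tv\le-1/(2d)$ almost everywhere on $I_t$. Since $\dot y=\kappa v+O(\varepsilon)$, the function $\nu_i^Ty$ decreases there at a rate of at least $c$. Hence $\int_{I_t}|y|^2\ge c^2|I_t|^3/12$. By (13), with $\delta(t)=C\varepsilon(T-t)$, we obtain $K^3\le C(1+K)$. This is false for large $K$. ∎

**Proposition 4.1.** Let Assumption 2.1 hold with $m=2$, and let $\eta>0$. For all large $n$, with probability at least $1-\eta$, every optimal schedule has at most one transition time. It applies one mode on a possibly empty initial interval of length $O(n^{-1/2})$, and thereafter slides with weights $1/2+O(n^{-1/2})$.

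*Proof.* Here $\phi$ is scalar and $B=0$, so $\ddot\phi=-\dot y$. By (12), $|\phi|$ is strictly convex on each component of $\{\phi\ne0\}$. Thus $\phi$ cannot vanish at both ends of a component. Since $\phi(T)=0$, this set has the form $[0,\tau)$. A single mode is active on it by (6), and $\tau=O(\varepsilon)$ by Lemma 4.1. On $[\tau,T]$ we have $y=0$, and hence $v=-a/G=O(\varepsilon)$. ∎

With more modes, sliding among all of them is impossible. The proof shows that such an arc, however short, would extend over almost the whole horizon, and this contradicts Lemma 3.1(iv).

**Lemma 4.2.** Let $m\ge3$. On $\Omega_n$, for large $n$, no optimal schedule has all modes active almost everywhere on an interval.

*Proof.* Suppose otherwise. By Lemma 2.2, there is a maximal interval $[t_1,t_2]\subset[0,T]$, of positive length, on which $\phi$, $y$ and $B$ vanish. On this interval $v=-G^{-1}a=O(\varepsilon)$. So $\zeta=(x,p)$ solves the analytic differential equation obtained by substituting this feedback in (3).

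By (15), that solution extends to a solution $\tilde\zeta$ on $[t_1-\sqrt\varepsilon,\,t_2+\sqrt\varepsilon]$. Each added piece stays within $O(\sqrt\varepsilon)$ of its starting point. Hence $\tilde G^{-1}$ is bounded, while the feedback $\tilde v$ and the matrices $\tilde b_l$ are $o(1)$. By analyticity, $\tilde y=0$ and $\tilde B=0$ on the extended interval.

Let $t_0$ be $t_1$ or $t_2$. Take $t\in[0,T]$ on the outer side of $t_0$, with $0<|t-t_0|\le\sqrt\varepsilon$, and let $I$ be the interval between them. Put $w(r)=\int_{t_0}^r(v-\tilde v)$. Lemma 2.1 gives, on $I$,

$$y=\tilde Gw+O\Big(\int_I|w|\Big),\qquad \|B\|\le o(1)|w|+O\Big(\int_I|w|\Big).$$

Since $|I|=o(1)$, it follows that

$$\int_I|w|^2\le C\int_I|y|^2,\qquad \int_I\|B\|^2\le o(1)\int_I|y|^2.\tag{18}$$

Put $\Psi(t)=\int_IE$. It is positive by (18) and the maximality of $[t_1,t_2]$.

Integrate (14) over $I$, using $W(t_0)=0$, $|\dot\phi+y|\le\|B\|$ and (18). This gives $|W(t)|\ge c\Psi(t)$. Consequently

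$$|\dot\Psi|=E\ge|W|^{2/3}\ge c\Psi^{2/3}.$$

Integrating away from $t_0$, we obtain $\Psi(t)\ge c|t-t_0|^3$, and therefore

$$|W(t)|\ge c|t-t_0|^3.$$

On the other hand, $W=O(\varepsilon^3)$ and $W(T)=0$. If $t_2<T$, the choice $t=\min(T,t_2+\sqrt\varepsilon)$ gives a contradiction, so $t_2=T$. If $t_1>0$, the choice $t=\max(0,t_1-\sqrt\varepsilon)$ gives $t_1=O(\varepsilon)$.

It follows that $\|v\|_{L^1}=O(\varepsilon)$, and (17) reduces to $\Delta=\Delta_1[q]+O(\varepsilon^2)$. Since $B=0$ on $[t_1,T]$ and $p(T)=0$, Eq. (5) gives, at time $T$,

$$0=x^TQ\Gamma x=\bar x^TQ\Gamma\bar x+\Delta_1[q]^TQ\Gamma\bar x+\bar x^TQ\Gamma\Delta_1[q]+O(\varepsilon^2).$$

The two terms containing $\Delta_1[q]$ have total degree three. They are $O(\varepsilon^2)$ by Lemma 3.1(ii)(b). Hence $\bar x(T)^TQ\Gamma\bar x(T)=O(\varepsilon^2)$, which contradicts Lemma 3.1(iv) for large $n$. ∎

**Proposition 4.2.** Let Assumption 2.1 hold with $m\ge3$, and let $\eta>0$. There are $K$ and $n_0$, depending only on $m,T,M,\gamma,\eta$, such that the following holds for $n\ge n_0$ with probability at least $1-\eta$. Every optimal schedule has a transition time in each interval

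$$\big(t,\ t+Kn^{-1/2}(T-t)\big),\qquad 0\le t<T.$$

For each $s\in(0,T)$ it has at least $\lfloor(2K)^{-1}\sqrt n\,\log(T/s)\rfloor$ transition times in $[0,T-s]$, and its total variation on $[0,T]$ is infinite.

*Proof.* By Lemma 4.2, some weight $u_i$ vanishes on a subset of $I_t$ of positive measure. By Lemma 4.1, the same weight exceeds $1/(2m)$ on another such subset. So the set of active modes is not almost everywhere constant on $I_t$. As $I_t$ is connected, it contains a transition time, and it contributes at least $1/(2m)$ to the variation.

Apply this to the disjoint intervals $I_{t_k}$, where $t_k=T-T(1-K\varepsilon)^k$. The count follows from $-\log(1-K\varepsilon)\le2K\varepsilon$. ∎

Since $\eta$ is arbitrary, we obtain the following zero-one law.

**Corollary 4.1.** Let Assumption 2.1 hold. With probability tending to one as $n\to\infty$, the optimal cost is attained by a finite sequence of ordinary and sliding modes if $m=2$, and by no such sequence if $m\ge3$.

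## V. The Optimal Modal Sequence for Three Modes

Let $m=3$. Identify $\mathbb R^2$ with $\mathbb C$, take $\nu_k=e^{2\pi\mathrm i(k-1)/3}$, and write $z\times v=z_1v_2-z_2v_1$. Consider the following problem with an unconstrained scalar input $\alpha\in L^2(0,T)$.

$P_{\rm LQ}$: *Minimize* $\int_0^T\big(\tfrac12\chi^TQ\chi+\kappa\alpha^2\big)dt$ *subject to* $\dot\chi=F_0\chi-\tfrac12\alpha\,\Gamma\bar x(t)$, $\chi(0)=x_0$.

This is a standard regulator problem, solvable by a Riccati equation. Denote its unique minimizer by $\rho$. We will show that the sign of $\rho(t)$ gives the cyclic order of the modes near time $t$, and that $2\sqrt3\,|\rho(t)|$ gives their dwell time.

Write $\langle f,g\rangle=\int_0^Tf^TQg\,dt$, with norm $\|\cdot\|_Q$, and define

$$\Delta_2[\alpha](t)=-\frac12\int_0^t\alpha(r)e^{(t-r)F_0}\Gamma\bar x(r)\,dr,$$

$$\mathcal P(q)=\int_0^T\bar y^Tq\,dt+\frac12\|\Delta_1[q]\|_Q^2,\qquad \mathcal R(\alpha)=-\frac12\int_0^T\bar B_{12}\alpha\,dt+\frac12\|\Delta_2[\alpha]\|_Q^2.$$

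By (8), the linear parts of $\mathcal P$ and $\mathcal R$ equal $\langle\bar x,\Delta_1[q]\rangle$ and $\langle\bar x,\Delta_2[\alpha]\rangle$. Since $\chi=\bar x+\Delta_2[\alpha]$, the function $\rho$ minimizes

$$\mathcal F(\alpha)=\int_0^T\kappa\alpha^2dt+\mathcal R(\alpha).$$

**Lemma 5.1.** On $\Omega_n$, both $\rho$ and $\dot\rho$ are $O(\varepsilon)$. Every sequence of data in $\Omega_n$, with $n\to\infty$, has a subsequence along which $\rho/\varepsilon$ converges uniformly to an analytic function $\rho_\infty$ having finitely many zeros in $[0,T]$.

*Proof.* The inequality $\mathcal F(\rho)\le0$ and (11) give $\|\rho\|_{L^2}=O(\varepsilon)$. With $\xi=\Delta_2[\rho]$, the optimality condition reads

$$4\kappa\rho=\bar B_{12}+\psi^T\Gamma\bar x,\qquad \dot\psi=-F_0^T\psi-Q\xi,\qquad\psi(T)=0.\tag{19}$$

Thus $\xi$, $\psi$ and $\rho$ are $O(\varepsilon)$ on $[0,T]$.

On a fixed complex rectangle around $[0,T]$, $\kappa$ stays away from zero, and $\bar B_{12}=O(\varepsilon)$ by (8) and Lemma 3.1(ii)(a). After $\rho$ is eliminated by (19), the pair $(\xi,\psi)$ solves a linear equation with bounded holomorphic coefficients and $O(\varepsilon)$ forcing. Hence $\rho/\varepsilon$ extends holomorphically to the rectangle, with a uniform bound. Cauchy's estimate bounds $\dot\rho$, and Montel's theorem gives the subsequence.

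If $\rho_\infty$ vanished identically, (19) would give $\bar B_{12}/\varepsilon\to0$ on $[0,T]$. By Vitali's theorem, its derivative at $T$ would also tend to zero. That derivative is $-\bar x(T)^TQ\Gamma\bar x(T)/\varepsilon$, so this contradicts Lemma 3.1(iv). ∎

For $r\ne0$, the three lines $L_i(r)=\{z:z\times\nu_i=r\}$ bound an equilateral triangle centered at the origin, with sides of length $2\sqrt3\,|r|$. Moving along each $L_i(r)$ with velocity $\nu_i$ traverses the triangle in the order $1,2,3$ if $r>0$, and in the order $3,2,1$ if $r<0$. The next lemma says that $y/\kappa$ is close to $L_i(\rho)$ while mode $i$ is in use.

**Lemma 5.2.** On $\Omega_n$, every optimal schedule satisfies, with $z=y/\kappa$,

$$\int_0^T\sum_iu_i\,(z\times\nu_i-\rho)^2dt=o(\varepsilon^2).$$

*Proof.* By (5) and (15), $z=O(\varepsilon)$ and $\dot z=v+O(\varepsilon)$. So $q^\circ=q-z$ and its derivative are $O(\varepsilon)$. Since $y=-\dot\phi+B\dot q$, integration by parts also gives $\int_0^tz=O(\varepsilon^2)$.

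Keep $q^\circ$ fixed. Consider any schedule $\hat v$, with weights $\hat u$ and primitive $\hat q$, for which $\hat z=\hat q-q^\circ$ satisfies

$$\hat z=O(\varepsilon),\qquad\int_0^t\hat z=o(\varepsilon).\tag{20}$$

The optimal schedule is one of these. We first expand the cost of such a schedule, and then construct a competitor.

Insert the identity

$$F(\hat q)F(\hat v)=\tfrac12\tfrac{d}{dt}F(\hat q)^2+\tfrac12(\hat q\times\hat v)\Gamma$$

in (17), and integrate its first term by parts. This gives

$$\hat x-\bar x=\Delta_1[\hat q]+\Delta_2[\hat q\times\hat v]+O(\varepsilon^2),$$

where the remainder has size $O(\varepsilon^2)$ and consists of words of positive degree. Its pairing with $\bar x$ is $O(\varepsilon^3)$ by (10). The pairing of $\Delta_1$ with $\Delta_2$ has total degree three, so it too is $O(\varepsilon^3)$. Therefore

$$J(\hat v)-J(0)=\mathcal P(\hat q)+\mathcal R(\hat q\times\hat v)+O(\varepsilon^3).$$

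By (20) and integration by parts, $\Delta_1[\hat z]=F(\hat z)\bar x+o(\varepsilon)$. The functions $\bar y$ and $\Delta_1[q^\circ]$ are $O(\varepsilon)$ together with their derivatives. Hence the terms of $\mathcal P(q^\circ+\hat z)$ that are linear in $\hat z$ are $o(\varepsilon^2)$, again by parts. Likewise, $q^\circ\times\hat v$ has an $O(\varepsilon^2)$ primitive, so removing it from the argument of $\mathcal R$ changes $\mathcal R$ by $O(\varepsilon^3)$. Using (11), we obtain

$$J(\hat v)-J(0)=\mathcal P(q^\circ)+\frac12\int_0^T\kappa|\hat z|^2dt+\mathcal R(\hat z\times\hat v)+o(\varepsilon^2).\tag{21}$$

Because $\nu_i^3=1$, we have the identity

$$\sum_i\hat u_i(\hat z\times\nu_i)^2=\tfrac12|\hat z|^2-\tfrac12\operatorname{Re}(\hat z^2\hat v).\tag{22}$$

Here $\hat z^2\hat v=\frac13\frac d{dt}\hat z^3+O(\varepsilon^3)$, so its integral against $\kappa$ is $O(\varepsilon^3)$. Define

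$$\mathcal D(\hat v)=\int_0^T\kappa\sum_i\hat u_i(\hat z\times\nu_i-\rho)^2dt.$$

The gradient of the quadratic functional $\mathcal R$ at $\rho$ is $-2\kappa\rho$. Substituting (22) in (21) and completing the square gives

$$J(\hat v)-J(0)=\mathcal P(q^\circ)+\mathcal F(\rho)+\mathcal D(\hat v)+\tfrac12\|\Delta_2[\hat z\times\hat v-\rho]\|_Q^2+o(\varepsilon^2).$$

By Jensen's inequality, the squared norm is at most $C\mathcal D(\hat v)$. Optimality of $v$ therefore implies

$$\mathcal D(v)\le C\mathcal D(\hat v)+o(\varepsilon^2)\tag{23}$$

for every schedule satisfying (20).

To construct the competitor, choose a constant $C_2$ with $|\dot q^\circ|\le C_2\varepsilon/2$. Any path $\hat z$ that starts at $z(0)$ and has velocity in $(1-C_2\varepsilon)U$ defines a schedule $\hat v=\dot q^\circ+\dot{\hat z}$. Divide $[0,T]$ into $\lceil\varepsilon^{-1/2}\rceil$ equal blocks. In the block starting at $s_k$, move $\hat z$ in a straight line, in time $O(\varepsilon)$, to the triangle bounded by the lines $L_i(\rho(s_k))$. Then go around that triangle with velocities $(1-C_2\varepsilon)\nu_i$. If $\rho(s_k)=0$, rest at the origin instead.

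A full circuit lasts $O(\varepsilon)$, and $\hat z$ has mean zero over it. Thus $\int_0^t\hat z=O(\varepsilon^{3/2})$, and (20) holds. The transfers take total time $O(\sqrt\varepsilon)$, and the integrand of $\mathcal D(\hat v)$ is $O(\varepsilon^2)$ during them. At other times it is $O(\varepsilon^3)$, because $\rho-\rho(s_k)=O(\varepsilon^{3/2})$ and the two remaining weights are $O(\varepsilon)$ on each side of the triangle. Hence $\mathcal D(\hat v)=O(\varepsilon^{5/2})$, and (23) proves the lemma. ∎

For $r\ne0$, let $\mathcal C(r)$ be the set of periodic schedules on $\mathbb R$ that apply each mode alone for a time $2\sqrt3\,|r|$, in the cyclic order $1,2,3$ if $r>0$ and $3,2,1$ if $r<0$. Its members differ only by time shifts. Given a schedule $u$ and $S>0$, define, wherever $\rho(t)\ne0$,

$$e_S(t)=\min_{u'\in\mathcal C(\rho(t))}\ \frac1{S\varepsilon}\int_t^{t+S\varepsilon}|u-u'|\,dr.$$

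**Proposition 5.1.** Let Assumption 2.1 hold with $m=3$, and fix $S>0$ and $\theta>0$. With probability tending to one as $n\to\infty$, every optimal schedule satisfies

$$\int_0^{T-S\varepsilon}e_S(t)\,dt\le\theta.$$

*Proof.* Fix $\eta$, and take any sequence of data in $\Omega_n$, with optimal schedules, such that $n\to\infty$. It suffices to show that the integral tends to zero along a subsequence. By Lemma 5.1, we may assume that $\rho/\varepsilon\to\rho_\infty$.

By Lemma 5.2, the functions $f_n=\varepsilon^{-2}\sum_iu_i(z\times\nu_i-\rho)^2$, extended by zero, tend to zero in $L^1$. By Fubini's theorem and a diagonal argument, we may assume that for almost every $t$,

$$\int_{-k}^kf_n(t+\varepsilon s)\,ds\to0\qquad\text{for every }k\in\mathbb N.$$

Fix such a $t\in(0,T)$ with $r=\rho_\infty(t)\ne0$.

The functions $s\mapsto z(t+\varepsilon s)/\varepsilon$ are uniformly bounded and uniformly Lipschitz. So every subsequence has a further one along which they converge locally uniformly to a bounded function $z^\infty$ on $\mathbb R$, while $u(t+\varepsilon s)$ converges weakly-$*$ to some $u^\infty$. Almost everywhere,

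$$\dot z^\infty=\sum_iu_i^\infty\nu_i,\qquad \sum_iu_i^\infty(z^\infty\times\nu_i-r)^2=0.$$

Thus $z^\infty$ lies on $L_i(r)$ whenever mode $i$ is active.

The path spends zero time at the corners of the triangle. Indeed, its velocity vanishes at almost every such time, which requires all three modes to be active, whereas the three lines have no common point. Elsewhere the path moves along a single line $L_i(r)$ with velocity $\nu_i$. It is never outside the triangle, since it would then be unbounded in one direction of time. So it circles the triangle, and $u^\infty\in\mathcal C(r)$.

Weak-$*$ convergence of $[0,1]$-valued functions to a $\{0,1\}$-valued limit implies local $L^1$ convergence. Since also $\rho(t)/\varepsilon\to r$, we obtain $e_S(t)\to0$. This holds for almost every $t$, and bounded convergence finishes the proof. ∎

## VI. Conclusions

For large linear systems whose modes are independent Gaussian perturbations of a common matrix, the number of modes decides whether a finite modal sequence can be optimal. With probability tending to one, two modes require at most one transition, into a sliding arc, and three or more require infinitely many. For three modes the choice of sequence reduces asymptotically to a linear-quadratic regulator, whose input gives both the cyclic order and the dwell time.

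The results are asymptotic, and we have not estimated the dimension at which they take effect. Proposition 4.2 is a lower bound, and Proposition 5.1 does not exclude additional short arcs. The limiting modal sequence for four or more modes, and the extension to non-Gaussian entries, remain open.
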